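# Spurious fixed points of generalized max-product: hypergraphs on which every configuration is a max-product assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

The max-product algorithm can be run on clusters of nodes by reparameterizing a distribution over the hypertrees of a hypergraph. For ordinary max-product, a fixed point without ties yields an assignment that is optimal within a large neighborhood. We show that enlarging the clusters can remove every guarantee of this kind. Consider $N$ variables with $m$ states each, and take all sets of at most $k+1$ variables as clusters. Suppose that $k\ge6$, $m\ge2$, and $N$ is sufficiently large. We prove that for *every* positive distribution that factorizes over the clusters, *every* configuration is the assignment of a fixed point without ties. The same holds for each $k\ge2$ when $N$ is large and $m$ lies between a multiple of $\log N$ and a small power of $N$. Both results transfer to clusters of large but bounded range on arbitrarily large grids. Each such fixed point is reached in one pass of hypertree updates from a suitably chosen factorization of the distribution. The conclusion is false for $k=1$, and for $k=2$ with binary variables.

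**Keywords:** MAP estimation; max-product; min-sum; reparameterization; hypertrees; Kikuchi approximation; fixed points

## 1 Introduction

Finding the most probable, or *maximum a posteriori* (MAP), configuration of a graphical model is intractable in general. The max-product algorithm solves the problem on trees, and its junction tree form does so on acyclic hypergraphs (Dawid, 1992). On graphs with cycles it is a heuristic, but its fixed points still carry information. Weiss and Freeman (2001) proved that the assignment at a fixed point without ties cannot be improved by changing a set of nodes that induces at most one cycle per component.

Wainwright, Jaakkola and Willsky (2002) explained and extended this guarantee by viewing a fixed point as a reparameterization of the distribution in terms of locally consistent *pseudo-max-marginals*. They proved that fixed points exist for positive distributions, established optimality on all subgraphs with at most one cycle per component, and derived error bounds. They also introduced a generalized algorithm that reparameterizes over hypertrees, with the aim of obtaining better approximations from larger clusters. Their Section 5.4 indicates that the optimality theorem and the error bounds have analogs for this algorithm. Those analogs refer to cost functions built from the fixed point itself. This leaves open what a generalized max-product assignment must satisfy with respect to the original distribution.

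Later work has mostly supplied sufficient conditions. Weiss et al. (2007) showed that fixed points without ties are exact when the counting numbers pass a convexity test. Ruozzi and Tatikonda (2013) gave conditions for local and global optimality of reweighted updates on factor graphs. On the negative side, ordinary fixed points can be wrong even when the linear programming relaxation is tight (Sanghavi et al., 2009). The closest negative results for larger clusters concern sum-product. Yedidia et al. (2005) observed that the entropy approximation based on all triples need not be maximized by uniform beliefs. Welling et al. (2005) studied *singular* region graphs, on which uniform factors admit non-uniform fixed points. None of these results determines which configurations can be max-product assignments for a given distribution.

We show that for the most direct way of enlarging the clusters, all configurations can. The distribution is arbitrary: it may be an Ising model, a Markov chain, or a product of strongly biased independent variables. The configuration may be its least probable one, and the fixed point may favor it by any prescribed margin at every node. On these hypergraphs, any property of a configuration that follows from its being a max-product assignment therefore holds for all configurations. The result needs a sufficiently large hypergraph, together with either clusters of size at least seven or a moderately large alphabet.

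Section 2 reviews hypertree reparameterization. In Section 3 we identify the local optimality guarantee that holds on a given hypergraph and state the main theorem. Section 4 reduces the theorem to the existence of a *seed*, a structure that does not depend on the distribution. Section 5 gives two constructions of seeds.

## 2 Background

This section fixes notation and recalls the fixed point conditions of Wainwright et al. (2002, Section 5).

### 2.1 Hypergraphs and counting numbers

Each node $s$ of a finite set $V$ carries a variable $x_s\in\mathcal X=\{0,\dots,m-1\}$, where $m\ge2$. A *hypergraph* $E$ is a family of nonempty subsets of $V$ that covers $V$ and is closed under taking nonempty subsets. We write $K(N,k)$ for the family of all nonempty sets of at most $k+1$ out of $N$ nodes. Thus $K(N,1)$ is the complete graph. Throughout, $r=k+1$.

A positive distribution $p$ *factorizes over* $E$ if it is proportional to a product of positive compatibility functions $\psi_h(x_h)$ on the maximal hyperedges. The *counting numbers* $c_h$ are determined by

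$$\sum_{h\in E,\ h\supseteq g}c_h=1\qquad\text{for all }g\in E. \tag{1}$$

In particular, $c_h=1$ when $h$ is maximal.

### 2.2 Fixed points of hypertree reparameterization

Positive pseudo-max-marginals $\{T_h\}$ define factors recursively by $\varphi_h=T_h/\prod_{g\subsetneq h}\varphi_g$. By a *hypertree* of $E$ we mean a family of maximal hyperedges that has a junction tree, together with all their nonempty subsets.

The generalized max-product algorithm (Wainwright et al., 2002, Algorithm 2) starts from $\varphi_h=\psi_h$ on maximal hyperedges and $\varphi_h=1$ elsewhere. It cycles through a list of hypertrees that covers $E$. At each step it computes the exact max-marginals of the product of the factors in the current hypertree, and replaces those factors by the ones that these max-marginals define.

A collection $\{T_h\}$ is a *fixed point for $p$* if it is max-consistent up to constants on nested hyperedges and $p\propto\prod_h\varphi_h$. By the junction tree theorem (Dawid, 1992), consistent functions $T_h$ on a hypertree are, up to constants, the max-marginals of the product of its factors. Such a collection is therefore unchanged by every update.

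We work with $b_h=-\log T_h$, shifted to have minimum zero, and put $b_\emptyset=0$. By (1), $\prod_h\varphi_h=\prod_hT_h^{c_h}$. The fixed point conditions become

$$\min_{x_s}b_h(x_h)=b_{h\setminus s}(x_{h\setminus s})\qquad(s\in h\in E), \tag{2}$$

$$\sum_{h\in E}c_h\,b_h(x_h)=-\log p(x)+\text{constant}. \tag{3}$$

A fixed point is *tie-free* if each $b_s$ has a unique zero $x_s^*$. This is Assumption 1 of Wainwright et al. (2002). We call $x^*$ its *assignment*. In this case (2) shows that $x_h^*$ is the unique zero of $b_h$ for every $h$.

## 3 What a fixed point guarantees

We first determine which local changes can never improve a max-product assignment. We then state the main result and its consequences.

### 3.1 Local optimality

A family $U\subseteq E$ is an *up-set* if it contains every hyperedge that includes one of its members. Write $c(U)=\sum_{h\in U}c_h$. The condition below is a localized form of conditions used to prove convexity of Kikuchi free energies (Heskes, 2006; Loh and Wibisono, 2014). Its sufficiency is close to the argument of Weiss et al. (2007).

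**Proposition 1 (Local optimality).** *Let $S\subseteq V$. Suppose that $c(U)\ge0$ for every up-set $U$ whose members all meet $S$. Then the assignment of a tie-free fixed point cannot be improved by changing variables in $S$. If the condition fails and $m\ge3$, then some positive distribution that factorizes over $E$ has a tie-free fixed point whose assignment can be so improved.*

*Proof.* Let $x$ agree with $x^*$ outside $S$. For $\lambda\ge0$, the family $U_\lambda=\{h:b_h(x_h)>\lambda\}$ is an up-set whose members meet $S$. By (3),
$$\log p(x^*)-\log p(x)=\int_0^\infty c(U_\lambda)\,d\lambda\ge0 .$$

Conversely, suppose that such an up-set has $c(U)<0$, and let $x$ be the indicator vector of $S$. Let $\mathcal C$ consist of the zero configuration and, for each $g\in E\setminus U$, the configuration equal to $x$ on $g$ and to $2$ elsewhere. Set $B_h(z)=0$ if $z$ is the restriction to $h$ of a member of $\mathcal C$, and $B_h(z)=1$ otherwise. Then $B_h(x_h)=1$ exactly when $h\in U$.

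For $a>0$, the functions $b_h(z)=B_h(z)+a\mathbf 1[z\ne0]$ satisfy (2) and are tie-free with assignment $0$. Define $p$ by (3). Then $\log p(0)-\log p(x)=c(U)+O(a)$, which is negative for small $a$. □

**Example 1.** (a) On a graph, the condition says that no subset of $S$ spans more edges than it has nodes. This is the guarantee of Weiss and Freeman (2001).

(b) On $K(N,2)$, triples have counting number $1$ and pairs have $3-N$. The pairs and triples through one node form an up-set with $c(U)=(N-1)(4-N)/2$. For $N\ge5$ and $m\ge3$, even a change of one variable can improve the assignment. □

### 3.2 Uninformative hypergraphs

Proposition 1 builds a distribution to fit a fixed point. Our main result holds when the distribution is given in advance.

**Definition 1.** A hypergraph $E$ is *uninformative* for alphabet size $m$ if the following holds. For every positive $p$ that factorizes over $E$, every configuration $\bar x$, and every $a>0$, there is a fixed point for $p$ with
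$$b_s(x_s)=a\,\mathbf 1[x_s\ne\bar x_s]\qquad\text{for all }s\in V.$$

Such a fixed point is tie-free, and its assignment is $\bar x$.

**Theorem 1 (Every configuration is an assignment).** *There are constants $N_0(k,m)$, $N_1(k)$ and $\gamma_k>0$ such that $K(N,k)$ is uninformative for alphabet size $m$ in each of the following cases:*

*(a) $k\ge6$, $m\ge2$ and $N\ge N_0(k,m)$;*

*(b) $k\ge2$, $N\ge N_1(k)$ and $(k+1)2^{k+1}\ln N\le m\le N^{\gamma_k}$.*

The proof occupies Sections 4 and 5. It also yields examples of bounded degree.

**Corollary 1 (Grids).** *Let $V=\{1,\dots,n\}^d$. Let $E$ consist of the nonempty sets of at most $k+1$ nodes that lie in a common box of side $L$. If $k$, $m$ and $N=L^d$ satisfy (a) or (b), then $E$ is uninformative for every $n\ge L$.*

Case (a) covers all nearest-neighbor Ising models on these grids. Case (b) with $k=2$ gives an alphabet size and a range, both independent of $n$, for which triples are already uninformative.

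The standard initialization depends on how $p$ is written as a product. This freedom is enough to select any fixed point.

**Corollary 2 (Convergence in one pass).** *Let $E$ be uninformative, and fix a positive $p$ that factorizes over $E$, a configuration $\bar x$, and a list of hypertrees covering $E$. There are compatibility functions for $p$ from which the algorithm reaches a tie-free fixed point with assignment $\bar x$ in one pass through the list.*

*Proof.* Let $\varphi^*$ be the factors of a fixed point from Definition 1. For each non-maximal $g$, take the first hypertree containing $g$, and assign $g$ to a maximal hyperedge $h\supset g$ of that hypertree. This $h$ occurs in no earlier hypertree. Let $\psi_h$ be $\varphi_h^*$ times the factors $\varphi_g^*$ assigned to $h$, so that $\prod_h\psi_h\propto p$.

By induction, before each step all previously visited hyperedges carry their factors $\varphi^*$, up to constants. The factors of the new hyperedges in the current hypertree have the same product as their factors $\varphi^*$. The product over the whole hypertree is thus the same as at the fixed point, and the update sets all its factors to $\varphi^*$. □

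Some restriction on $k$ and $m$ is necessary.

**Proposition 2 (Exceptions).** *On $K(N,k)$ with $N>k$, suppose that $k=1$, or that $k=m=2$. Then the assignment of a tie-free fixed point is strictly more probable than some other configuration.*

*Proof.* See Appendix A. □

## 4 From seeds to fixed points

This section reduces Theorem 1 to a construction that involves neither $p$ nor $\bar x$. The idea is to find a fixed point for the uniform distribution that has slack in many entries. A large multiple of it can then absorb both the given distribution and a term that breaks the ties. The strategy resembles the absorbing method of combinatorics (Rödl et al., 2006).

### 4.1 Seeds

Assume that all maximal hyperedges have size $r\ge3$, and let $E_r$ be the set of them. A function is *normalized* if it vanishes when all its arguments are zero. A *monomial* on a nonempty set $A$ is a product $\prod_{s\in A}\mathbf 1[x_s=y_s]$ with all $y_s\ne0$, and its *degree* is $|A|$. The monomials on the nonempty subsets of $A$ form a basis of the normalized functions of $x_A$. Let $\mathcal P$ be the span of the monomials on hyperedges of size at most $r-1$.

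Consider normalized functions $\beta_g(x_g)\ge0$ for $g\in E$ with $2\le|g|\le r-1$, and normalized real functions $\sigma_h(x_h)$ for $h\in E_r$. For $s\in h\in E_r$, define
$$\Delta_{h,s}=\sigma_h+\sum_{g:\ s\in g\subsetneq h}\beta_g,\qquad Z_h=\{x_h:\Delta_{h,s}(x_h)=0\text{ for some }s\in h\}.$$

**Definition 2.** The functions $(\beta,\sigma)$ form a *seed* if:

* **(S1)** Every $\Delta_{h,s}$ is nonnegative.
* **(S2)** For all $s\in h\in E_r$ and all $x_{h\setminus s}$, some value of $x_s$ makes $\sigma_h$ and all $\beta_g$ with $s\in g\subsetneq h$ vanish.
* **(S3)** $\sum_g\beta_g+\sum_h\sigma_h$ is identically zero.
* **(S4)** Every member of $\mathcal P$ can be written as $\sum_{h\in E_r}\tau_h(x_h)$, where each $\tau_h$ vanishes on $Z_h$.

Given a seed, put $B_A=\sum_{g\subseteq A}\beta_g$ for $|A|<r$, and $B_h=\sigma_h+\sum_{g\subsetneq h}\beta_g$ for $h\in E_r$. Then $B_s=0$ for every node $s$, and $B_h-B_{h\setminus s}=\Delta_{h,s}$.

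By (S1) and (S2), the functions $B_A$ are nonnegative and satisfy (2). For a non-maximal $A$, this follows by applying (S2) in any maximal hyperedge containing $A$. By (1) and (S3),

$$\sum_{A\in E}c_AB_A=0. \tag{4}$$

### 4.2 Absorbing a distribution

The first step adjusts one maximal hyperedge at a time.

**Lemma 1 (Local adjustment).** *Fix a seed, a hyperedge $h\in E_r$ and a normalized function $f_h(x_h)$. There are normalized functions $\nu_{h,s}(x_{h\setminus s})$, $s\in h$, such that $\rho_h=f_h+\sum_s\nu_{h,s}$ has two properties:*

*(i) $\rho_h\ge0$ on $Z_h$;*

*(ii) for every $s$ and $x_{h\setminus s}$, some $x_s$ gives $\Delta_{h,s}=\rho_h=0$.*

*Proof.* Treat the values $\nu_{h,s}(y)$ with $y\ne0$ as unknowns, and give each the *level* $B_{h\setminus s}(y)$. For each nonzero $x\in Z_h$, give the constraint $\rho_h(x)\ge0$ the level $B_h(x)$. By (S1), a constraint involves no unknown of higher level. By (S2), each unknown occurs in a constraint of its own level.

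Each constraint also contains an unknown of its own level. To see this, choose $s$ with $\Delta_{h,s}(x)=0$. If $x_{h\setminus s}\ne0$, then $\nu_{h,s}(x_{h\setminus s})$ is such an unknown. Otherwise $B_h(x)=0$ and $x_s\ne0$. Then $\nu_{h,t}(x_{h\setminus t})$ is an unknown of level zero for any $t\ne s$ in $h$.

Process the levels in increasing order. At each level, first make its unknowns large enough to satisfy all its constraints. Then take these unknowns one at a time, and lower each as far as those constraints permit. A constraint that becomes an equality remains one. At the end, every unknown occurs in an equality constraint of its own level. This gives (ii) for $x_{h\setminus s}\ne0$. For $x_{h\setminus s}=0$, take $x_s=0$. □

**Theorem 2 (Absorption).** *A hypergraph that has a seed is uninformative.*

*Proof.* After relabeling the states at each node, we may assume that $\bar x=0$. Put $\theta(x)=\log p(0)-\log p(x)$ and $\chi_A=a\mathbf 1[x_A\ne0]$. Since $p$ factorizes over $E$, there are normalized functions $f_h$ with
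$$\theta-\sum_{A\in E}c_A\chi_A=\sum_{h\in E_r}f_h .$$
Apply Lemma 1 to each $f_h$. The sum $\sum_{h,s}\nu_{h,s}$ belongs to $\mathcal P$. By (S4), it equals $\sum_h\tau_h$ with $\tau_h=0$ on $Z_h$. For $M>0$, define
$$b_A=MB_A+\chi_A\quad(|A|<r),\qquad b_h=MB_h+\chi_h+\rho_h-\tau_h\quad(h\in E_r).$$
Then $b_s=\chi_s$ for each node. By (4), $\sum_Ac_Ab_A=\theta$, which is (3).

It remains to check (2). Observe that $\chi_A\ge\chi_{A\setminus s}$, with equality if $x_{A\setminus s}\ne0$ or $x_A=0$. Since $B$ is normalized and satisfies (2), this proves (2) for $|A|<r$. For $h\in E_r$,
$$b_h-b_{h\setminus s}=M\Delta_{h,s}+(\chi_h-\chi_{h\setminus s})+\rho_h-\tau_h .$$
On $Z_h$, the right side is nonnegative by Lemma 1(i). Off $Z_h$ we have $\Delta_{h,s}>0$, so it is nonnegative once $M$ is large. If $x_{h\setminus s}\ne0$, it vanishes at the value supplied by Lemma 1(ii). If $x_{h\setminus s}=0$, it vanishes at $x_s=0$. □

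### 4.3 Transfer to grids

**Lemma 2.** *If $K(L^d,k)$ has a seed, then so does the hypergraph of Corollary 1.*

*Proof.* Reducing coordinates modulo $L$ maps every box of side $L$ bijectively onto one set of $L^d$ nodes. Use this map to copy the seed to each box, and add the copies. All boxes containing a given hyperedge put the same function on it. The sum thus has the form $(\alpha_g\beta_g,\alpha_h\sigma_h)$, where $\alpha_A$ counts the boxes containing $A$.

For $g\subset h$ we have $\alpha_g\ge\alpha_h\ge1$. Hence the new $\Delta_{h,s}$ is at least $\alpha_h$ times the old one. So (S1) holds, and $Z_h$ can only shrink. Conditions (S2) and (S3) are inherited. Every monomial in $\mathcal P$ lies in some box, which gives (S4). □

## 5 Construction of seeds

By Theorem 2 and Lemma 2, both Theorem 1 and Corollary 1 follow once we construct seeds on $K(N,k)$. Section 5.1 treats case (a), and Section 5.2 treats case (b).

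### 5.1 Arbitrary alphabets

Let $r\ge7$ and $m\ge2$. Constants in this subsection depend only on $r$ and $m$. We make $\sigma_h$ nonpositive on one family of hyperedges and nonnegative on another. The second family supplies (S4), and the first cancels the surplus in (S3).

#### 5.1.1 Two identities

For signs $\xi,\eta,\zeta\in\{\pm1\}$, let
$$[\xi,\eta,\zeta]=\mathbf 1[\xi=\eta=\zeta]=\tfrac14(1+\xi\eta+\eta\zeta+\zeta\xi).$$
This is the slack in a triangle inequality of the cut polytope (Barahona and Mahjoub, 1986). Expanding gives an identity on the six faces of a bipyramid:

$$\begin{aligned}\tfrac12(3+\xi\eta)={}&[\xi,\eta,\omega_1]+[\xi,\omega_0,-\omega_1]+[\eta,-\omega_0,-\omega_1]\\&+[\xi,\eta,\omega_2]+[\xi,-\omega_0,-\omega_2]+[\eta,\omega_0,-\omega_2].\end{aligned} \tag{5}$$

Next, put signs $\xi_0,\xi_1,\eta_0,\eta_1,\zeta_0,\zeta_1$ on the vertices of an octahedron. For a face $F=(i,j,l)\in\{0,1\}^3$, let
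$$q_F=[(-1)^l\xi_i,\ (-1)^i\eta_j,\ (-1)^j\zeta_l].$$
Each edge product occurs in two faces with opposite coefficients, so

$$\sum_Fq_F=2. \tag{6}$$

Call $F$ even or odd according to the parity of $i+j+l$. Faces that share an edge have opposite parity. The *reference signs* are $\eta_0=-1$ and $+1$ at the other five vertices. Substitution shows that $q_F=0$ at the reference signs for each of the four even faces.

#### 5.1.2 Clauses and special hyperedges

Let $W=\{w\in\mathcal X^{r-3}:w_1\ne0\}$. Split $V$ into two halves $V^0,V^1$ of nearly equal size. Inside each $V^\epsilon$, choose the following disjoint classes, all of one size $n_0=\Theta(N)$:

* classes $P_2^\epsilon,\dots,P_{r-3}^\epsilon$;
* a class $Q_{w,v}^\epsilon$ for each $w\in W$ and each vertex $v$ of the octahedron;
* a *reserve* class $R^\epsilon$.

Also put $P_1^\epsilon=V^{1-\epsilon}$. A node of $Q_{w,v}^\epsilon$ supplies a sign for the vertex $v$. It supplies the reference sign when its state is zero, and the opposite sign otherwise.

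A *special* hyperedge $h$ of type $(\epsilon,w,F)$ consists of one node $s_i$ from each $P_i^\epsilon$, and one node from $Q_{w,v}^\epsilon$ for each vertex $v$ of $F$. We call these its $P$-nodes and $Q$-nodes, and define
$$\kappa_h=q_F\prod_{i=1}^{r-3}\mathbf 1[x_{s_i}=w_i].$$

A *clause* is a set $g=h\setminus s_i$ with $h$ special, where $i\in\{1,2\}$ if $F$ is even and $i\in\{3,4\}$ if $F$ is odd. Let $\beta_g$ be $\kappa_h$ with its $i$th indicator deleted. Put $\beta_g=0$ on all other sets.

A clause has at most one node in $V^{1-\epsilon}$. It therefore determines $\epsilon$, and then $w$, $F$ and $i$, so $\beta_g$ is well defined. It is also normalized. For odd $F$, it retains the factor $\mathbf 1[x_{s_1}=w_1]$. For even $F$, the factor $q_F$ vanishes at zero.

**Lemma 3 (Clauses do not conflict).** *For all $s\in h\in E_r$ and all $x_{h\setminus s}$, some $x_s$ makes $\beta_g=0$ for every clause $g$ with $s\in g\subset h$.*

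*Proof.* Two distinct clauses in $h$ share $r-2\ge5$ nodes, so they have the same $\epsilon$. They share at least two $Q$-nodes, so they have the same $w$, and their faces are equal or share an edge. If the faces differed, the clauses would differ in a $Q$-node and would omit the same index $i$. This is impossible for faces of opposite parity. All clauses in $h$ thus have the same $(\epsilon,w,F)$.

If $s\in P_i^\epsilon$, take any $x_s\ne w_i$. If $s$ is a $Q$-node, each clause through $s$ is nonzero for at most one sign of $s$. That sign is determined by any other $Q$-node of the clause, and any two such clauses share another $Q$-node. So they all exclude the same sign, if any, and we take the other. □

For every node $s$, we have

$$\sum_{h\text{ special},\ s_1=s}\kappa_h=2n_0^{\,r-1}\,\mathbf 1[x_s\ne0]. \tag{7}$$

Indeed, for fixed $w$, summing (6) over all choices of six $Q$-nodes shows that the sum of $q_F$ over all faces and their $Q$-nodes is $2n_0^3$. Summing the product of indicators over $w\in W$ gives $\mathbf 1[x_s\ne0]$. Finally, there are $n_0^{r-4}$ choices of the other $P$-nodes.

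#### 5.1.3 Gadgets

A *sign function* is a nonconstant map $\mathcal X\to\{\pm1\}$. Let $g$ be any set of $r-1$ nodes. A *gadget rooted at $g$* consists of distinct nodes $s,t\in g$, sign functions $\xi,\eta$, and a nonzero configuration $y$ on $A=g\setminus\{s,t\}$. Its value is the normalized function
$$G=\tfrac12\,\mathbf 1[x_A=y]\,\bigl(3+\xi(x_s)\eta(x_t)\bigr).$$

To *place* the gadget, take a half $V^\epsilon$ containing at least three nodes of $g$, and choose three distinct nodes of $R^\epsilon\setminus g$. Let $\omega_0,\omega_1,\omega_2$ be a fixed sign function of their states. Identity (5) writes $G$ as a sum of six normalized $\{0,1\}$-valued *pieces*. These live on six distinct sets of $r$ nodes, which we call *hosts*. Each piece can be made zero by choosing any one of its variables suitably.

Every host has at least four nodes in $V^\epsilon$, so it contains no clause of side $1-\epsilon$. A clause of side $\epsilon$ has no node in $R^\epsilon$. Hence the only clause that a host can contain is the root $g$. In particular, no host is special.

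If $g$ is not a clause, all gadgets rooted at $g$ are *allowed*. If $g$ is a clause, it has $r-4\ge3$ $P$-nodes. Write $w(v)$ for the state that $\beta_g$ requires at a $P$-node $v$. We allow the following gadgets.

* If $m=2$: the nodes $s,t$ are $Q$-nodes, $y_v\ne w(v)$ at every $P$-node, and $y$ equals $1$ at the third $Q$-node.
* If $m\ge3$: the nodes $s,t$ are $P$-nodes, every entry of $y$ is nonzero, and $\xi,\eta$ are nonconstant on $\mathcal X\setminus\{w(s)\}$ and $\mathcal X\setminus\{w(t)\}$ respectively.

**Lemma 4 (Pieces do not conflict with clauses).** *Consider a piece of an allowed gadget whose root $g$ is a clause contained in the host. For each $v\in g$ and any states of the other nodes, some $x_v$ makes both the piece and $\beta_g$ vanish.*

*Proof.* If $m=2$, the two functions require different states at three or more nodes. As $x_v$ varies, at most one of them is ever nonzero, and that one can be made zero.

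Let $m\ge3$. If $v\in A$ is a $P$-node, avoid the two states $y_v$ and $w(v)$. If $v$ is a $Q$-node, then $\beta_g$ vanishes either at $x_v=0$ or at all nonzero states. Choose $0$ in the first case, and a nonzero state other than $y_v$ in the second. If $v=s$, the piece vanishes on one level set of $\xi$, and this set contains a state other than $w(s)$. The case $v=t$ is the same. □

**Lemma 5 (Span of the gadgets).**

*(i) If $g$ is not a clause, its gadgets span the normalized functions of $x_g$. Moreover, $U_g=\sum_{s\in g}\mathbf 1[x_s\ne0]$ is a combination of them with all coefficients strictly positive.*

*(ii) If $g$ is a clause, its allowed gadgets span the normalized functions of $x_g$ modulo those of degree at most $r-2$. Their sum has degree at most $r-3$.*

*Proof.* Replacing $\xi$ by $-\xi$ preserves allowed gadgets. Thus both $\mathbf 1[x_A=y]$ and $\mathbf 1[x_A=y]\xi\eta$ are in the span, and the terms with $\xi\eta$ cancel in the sum of all allowed gadgets.

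For (i), the first kind of function gives all monomials of degree at most $r-3$. Given a monomial of larger degree, take $s,t$ among its nodes, with required states $z_s,z_t$. Put $\xi=2\cdot\mathbf 1[x_s=z_s]-1$ and $\eta=2\cdot\mathbf 1[x_t=z_t]-1$. The remaining factors times $\xi\eta$ lie in the span. This product equals four times the monomial plus monomials of lower degree, so induction applies. Now weight each gadget by the number of nonzero entries of its $y$. The weighted sum is a positive multiple of $\sum_A\sum_{v\in A}\mathbf 1[x_v\ne0]$, and hence of $U_g$.

For (ii), the quotient space is $\bigotimes_{v\in g}(\mathbb R^{\mathcal X}/\text{constants})$. For $m=2$ it has dimension one, and $\mathbf 1[x_A=y]\xi\eta$ is nonzero in it. For $m\ge3$, the indicators of any $m-1$ states span each factor. At nodes of $A$, we have the indicators of all nonzero states. At $s$, the function $2\cdot\mathbf 1[x_s=z]-1$ is allowed for every $z\ne w(s)$, and likewise at $t$. □

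**Lemma 6 (Disjoint placement).** *For large $N$, all allowed gadgets can be placed so that no two share a host.*

*Proof.* See Appendix B. □

#### 5.1.4 Proof of Theorem 1(a)

We first choose a weight $\lambda_G>0$ for every allowed gadget.

Let $g$ be a clause. By Lemma 5(ii), we can choose strictly positive weights on its gadgets so that $\beta_g+\sum_G\lambda_GG$ has degree at most $r-2$. Write this function as a sum of normalized functions $f_{g,A}(x_A)$ over the $(r-2)$-subsets $A$ of $g$. Up to relabeling nodes there are only a constant number of cases, so these functions can be taken uniformly bounded.

Every $(r-2)$-set $A$ lies in at least $n_0-r$ sets of size $r-1$ that are not clauses. To obtain them, add a reserve node from a half containing at least three nodes of $A$. Divide each $f_{g,A}$ equally among the non-clause $(r-1)$-sets containing $A$. Such a set $g'$ receives $O(N)$ terms of size $O(1/N)$, so their sum $f_{g'}$ is uniformly bounded.

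By Lemma 5(i), there is a constant $\Lambda$ such that every $\Lambda U_{g'}-f_{g'}$ is a strictly positive combination of the gadgets rooted at $g'$. Use these coefficients as their weights. Summing over all roots gives

$$\sum_g\beta_g+\sum_G\lambda_GG=\Lambda\sum_{g'\text{ not a clause}}U_{g'}=\sum_{s\in V}\mu_s\mathbf 1[x_s\ne0], \tag{8}$$

where $0\le\mu_s\le\Lambda N^{r-2}$.

Place the gadgets as in Lemma 6. On each host of $G$, let $\sigma_h$ be $\lambda_G$ times the piece. On each special hyperedge, let
$$\sigma_h=-\frac{\mu_{s_1}}{2n_0^{\,r-1}}\,\kappa_h .$$
The coefficient here is $O(1/N)$, so it has absolute value less than one for large $N$. Put $\sigma_h=0$ elsewhere.

Condition (S3) follows from (7) and (8). In a special hyperedge, every node lies in a clause $g$ with $\beta_g\ge\kappa_h$. This gives (S1) there, and with Lemma 3 it gives (S2). On all other hyperedges $\sigma_h\ge0$, so (S1) is immediate. Condition (S2) follows from Lemma 3 when $\sigma_h=0$. On a host it follows from Lemma 4, or is immediate if the chosen node lies in no clause of the host.

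Finally, on a host every $\Delta_{h,s}$ is positive wherever the piece is nonzero. Each piece therefore vanishes on $Z_h$, and every allowed gadget has the form required in (S4). Since each $(r-2)$-set lies in a non-clause root, Lemma 5(i) supplies all monomials of degree at most $r-2$. Parts (i) and (ii) together then supply those of degree $r-1$. Thus $(\beta,\sigma)$ is a seed. □

### 5.2 Clusters of any size at least three

Let $r\ge3$. Constants now depend only on $r$. For each ordered pair of distinct nodes, choose $u_{st}:\mathcal X\to\{0,1\}$ with $u_{st}(0)=0$. Let all other values be independent fair bits. Define
$$\ell_{st}=u_{st}(x_s)-u_{ts}(x_t),\qquad\beta_{\{s,t\}}=\ell_{st}^2,$$
and put $\beta_g=0$ for $|g|>2$.

A *cover product* on $h\in E_r$ is a product of at most $r-1$ factors $\ell_{st}$ whose pairs have union $h$. It is normalized and takes values in $\{0,\pm1\}$. It vanishes whenever some $s\in h$ has $\ell_{st}=0$ for all other $t\in h$. The *cost* of a linear combination is the sum of the absolute values of its coefficients. We write $\|f\|$ for the cost of the expansion of $f$ in monomials. This norm is submultiplicative.

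**Lemma 7 (Cover products span).** *There is an integer $C=C(r)$ with the following property for all large $m$. Fix a set $Y$ of $m^C$ nodes. With probability at least $1-e^{-m}$, every monomial of degree at most $r-1$ on nodes of $Y$ is a combination, of cost at most $m^C$, of cover products on subsets of $Y$.*

*Proof.* See Appendix C. □

*Proof of Theorem 1(b).* Put $\gamma_k=1/(2C(r+1)+4)$. Call an $m^C$-set *good* if it has the property in Lemma 7. Since $m\ge r2^r\ln N$, each such set fails with probability at most $N^{-2r}$. Markov's inequality and a union bound show that, with probability $1-o(1)$, at least half of the $m^C$-sets containing $A$ are good for every nonempty $A$ with $|A|<r$.

Fix a node $s$ and $r-1$ other nodes $t$. The probability that no state $x_s$ gives the bits $u_{st}(x_s)$ a prescribed pattern is at most
$$(1-2^{1-r})^{m-1}\le eN^{-2r}.$$
Hence, with probability $1-o(1)$, all patterns occur for all such choices of nodes. Fix an outcome with both properties.

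For a pair $g$, we have $\|\beta_g\|\le4m^2$. In each good $Y\supset g$, we can thus write $\beta_g$ as a combination of cover products of cost at most $4m^{C+2}$. Average these representations over the good sets $Y\supset g$. The cost that falls on a given $h$ is at most
$$8m^{C+2}\,(m^C/N)^{|h\setminus g|}.$$
There are $O(N^{2-j})$ pairs $g$ with $|g\cap h|=j$. The total cost on $h$, summed over all pairs, is therefore
$$O\bigl(m^{C(r+1)+2}N^{2-r}\bigr)=O(N^{-1/2}).$$

Let $-\sigma_h$ be the sum of the terms that fall on $h$. Then (S3) holds, and $|\sigma_h|<1$ for large $N$. If $\ell_{st}=0$ for all other $t\in h$, then $\sigma_h=\Delta_{h,s}=0$. Otherwise $\Delta_{h,s}\ge1-|\sigma_h|>0$. This proves (S1), and the occurrence of all bit patterns gives (S2). It also shows that every cover product on $h$ vanishes on $Z_h$. Each monomial of $\mathcal P$ lies in a good set, so (S4) holds. □

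## 6 Discussion

On a graph, reparameterization, local consistency and the absence of ties force a strong form of local optimality. On the hypergraphs of Theorem 1 and Corollary 1, the same three properties impose no restriction on the assignment, whatever the distribution. Error bounds computed from a particular fixed point remain valid, but the knowledge that a configuration came from a fixed point adds nothing. Any guarantee must use further information, such as the initialization or a condition on the counting numbers like that of Proposition 1.

We have not shown that the fixed points are stable, or that they are reached from a natural factorization. The factorization in Corollary 2 is chosen for the purpose. Corollary 1 concerns all small clusters within a given range, and does not cover clusters consisting of whole square windows. Finally, for $2\le k\le5$, we do not know whether $K(N,k)$ is uninformative for some fixed alphabet and all large $N$. By Proposition 2, the case $k=2$ would need at least three states.

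## A Proof of Proposition 2

Relabel the states so that $x^*=0$. For $k=1$, let $x$ be nonzero at the single node $s$. The left side of (3) equals $b_s+\sum_{t\ne s}(b_{st}-b_s)$ at $x$, which is positive. It is zero at $x^*$.

Now let $k=m=2$. Put $a=\min_sb_s(1)>0$ and $S=\{s:b_s(1)=a\}$. For $s\in S$, write $s\to t$ if $b_{st}(1,0)>a$. In that case (2) forces $b_{st}(1,1)=a$, and hence $t\in S$. If $s\to t\to v$ and $v\ne s$, then consistency on the triple gives
$$b_{sv}(1,0)\ge\min\{b_{st}(1,0),\,b_{tv}(1,0)\}>a,$$
so $s\to v$.

Let $K\subseteq S$ be a strongly connected component with no outgoing arc, and let $x$ be its indicator vector. Every node or pair $h$ that meets $K$ has $b_h(x_h)=a$. Every triple that meets $K$ has $b_h(x_h)\ge a$ and $c_h=1$. By inclusion–exclusion and (1), with $j=|K|$,
$$\sum_hc_hb_h(x_h)\ge a\sum_{h\cap K\ne\emptyset}c_h=a\left[j-\binom j2+\binom j3\right]=a\left[1+\binom{j-1}3\right]>0 .$$
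Thus $p(x)<p(x^*)$. □

## B Proof of Lemma 6

We use a standard form of the Lovász local lemma (Alon and Spencer, 2016, Chapter 5). Suppose that each event in a finite family is mutually independent of the events outside a neighborhood containing it. If the probabilities in each neighborhood sum to at most $1/4$, then with positive probability none of the events occurs.

Choose the three reserve nodes of each gadget uniformly, and independently across gadgets. Each root has $O(1)$ gadgets. A fixed $h$ can host a gadget rooted at $g$ in two ways. If $g\subset h$, there are $r$ possible roots and the probability is $O(1/N)$. If $|g\cap h|=r-2$, there are $O(N)$ possible roots and the probability is $O(1/N^2)$. So the expected number of gadgets hosted by $h$ is $O(1/N)$.

For distinct gadgets $G,G'$, consider the event that they share a host. Conditioning on the six hosts of $G$ shows that these probabilities, summed over $G'$, total $O(1/N)$. Each event is independent of the family of events involving neither of its gadgets. The local lemma therefore applies for large $N$. □

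## C Proof of Lemma 7

Here "polynomial" means at most $m^{O(1)}$, with an exponent that depends on $r$ but not on $C$. A *$j$-star* is a product $\prod_{i=1}^j\ell_{s_it}$ on $j+1$ distinct nodes. A *pool* for a monomial $\mu$ is a set of at least $|Y|/3$ nodes of $Y$, disjoint from the nodes of $\mu$.

For fixed $\mu$ and a fixed pool, we show that each of the following claims holds with probability at least $1-e^{-2m}$ when $C$ and $m$ are large. All stars use only the nodes of $\mu$ and of the pool.

**Claim 1.** *If $\mu$ has degree $j\le r-1$, then some combination of $j$-stars of polynomial cost equals $\mu+\delta$. Here $\delta$ contains only monomials of degree $j$, and $\|\delta\|\le1/5$.*

Write $\mu=\prod_{i=1}^j\mathbf 1[x_{s_i}=y_i]$. Use the pool to form disjoint sets $I_i\ni s_i$ of size $m$, and let $J$ be the rest of the pool.

For $t\in J$, the $m$ functions $u_{ts}$ with $s\in I_i$ lie in a space of dimension $m-1$. They satisfy a nontrivial relation $\sum_{s\in I_i}\lambda_su_{ts}=0$. Call $t$ *useful* if for each $i$ there is such a relation with $\lambda_{s_i}=1$ and all $|\lambda_s|\le1$. Some member of $I_i$ can always take the role of $s_i$. By symmetry and independence, $t$ is useful with probability $\pi\ge m^{-j}$.

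For useful $t$, select the relations by a fixed rule depending only on the functions $u_{ts}$, and put
$$\Phi_t=\prod_{i=1}^j\Bigl[(4u_{s_it}(y_i)-2)\sum_{s\in I_i}\lambda_s\ell_{st}\Bigr].$$
Put $\Phi_t=0$ otherwise. The relations remove $x_t$, so the $i$th inner sum equals $\sum_{s\in I_i}\lambda_su_{st}(x_s)$. The functions $u_{st}$ are independent of the relations. For a fair bit $u$, we have $\mathbb E[4u-2]=0$ and $\mathbb E[(4u-2)u]=1$. Hence $\mathbb E\Phi_t=\pi\mu$.

The $\Phi_t$ are independent, and each has cost at most $(2m)^j$ in stars. They involve a common set of at most $m^{2j}$ monomials of degree $j$, with coefficients bounded by $2^j$. By Hoeffding's inequality, a given coefficient of $(\pi|J|)^{-1}\sum_t\Phi_t-\mu$ exceeds $m^{-2j}/5$ in absolute value with probability at most $2\exp(-\Omega(|J|m^{-6j}))$. A union bound proves the claim.

**Claim 2.** *If $\mu$ has degree one and $2\le j\le r-1$, then some combination of $j$-stars of cost at most $2^j$ equals $\mu+\delta+H$. Here $\delta$ contains only monomials of degree one, and $\|\delta\|\le1/5$. The function $H$ has polynomial norm and contains only monomials of degrees $2,\dots,j$.*

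Write $\mu=\mathbf 1[x_t=y]$, and split the pool into $j$ nearly equal sets $I_i$. Define
$$L_i=\frac1{|I_i|}\sum_{s\in I_i}(4u_{ts}(y)-2)\,\ell_{ts}=f_i(x_t)-g_i .$$
Here $f_i$ collects the terms in $x_t$, and $g_i$ is a combination of degree-one monomials on $I_i$. Both have norm at most $2m$.

Each $f_i$ is an average of independent terms with mean $\mu$ and coefficients bounded by $2$. Since $\mu^j=\mu$, Hoeffding's inequality and submultiplicativity give $\|\prod_if_i-\mu\|\le1/5$ with the required probability. Every other term in the expansion of $\prod_iL_i$ contains only monomials of degrees $2,\dots,j$. Their total norm is at most $(4m)^j$. This proves the claim.

Now let $\mu$ have degree $D\le r-1$.

* If $D=r-1$, use Claim 1.
* If $D=1$, use Claim 2 with $j=r-1$.
* Otherwise, write $\mu=\mu'\mu''$ with $\mu''$ of degree one, and take two disjoint pools outside the nodes of $\mu$. Apply Claim 1 to $\mu'$. Approximate $\mu''$ by $(r-D-1)$-stars, using Claim 1 if $r-D-1=1$ and Claim 2 otherwise. Multiply the two results.

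In the last case, the two stars in each term are disjoint and together cover $r$ nodes. So in every case we obtain

$$\mu=\Gamma+\delta+H. \tag{9}$$

Here $\Gamma$ is a combination of cover products of polynomial cost. The function $\delta$ contains only monomials of degree $D$, and $\|\delta\|\le\frac25+\frac1{25}<\frac12$. The function $H$ has polynomial norm and contains only degrees $D+1,\dots,r-1$. There are at most $(m|Y|)^r$ monomials, so (9) holds for all of them with probability at least $1-e^{-m}$.

Substitute (9) repeatedly into $\delta$. The resulting geometric series removes $\delta$ and at most doubles the bounds on $\Gamma$ and $H$. Downward induction on $D$ then removes $H$, since $H=0$ for $D=r-1$. The final cost is polynomial with an exponent independent of $C$. Taking $C$ at least as large as this exponent completes the proof. □

## References

N. Alon and J. H. Spencer. *The Probabilistic Method*. Wiley, fourth edition, 2016.

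F. Barahona and A. R. Mahjoub. On the cut polytope. *Mathematical Programming*, 36:157–173, 1986.

A. P. Dawid. Applications of a general propagation algorithm for probabilistic expert systems. *Statistics and Computing*, 2:25–36, 1992.

T. Heskes. Convexity arguments for efficient minimization of the Bethe and Kikuchi free energies. *Journal of Artificial Intelligence Research*, 26:153–190, 2006.

P.-L. Loh and A. Wibisono. Concavity of reweighted Kikuchi approximation. In *NIPS*, 2014.

V. Rödl, A. Ruciński, and E. Szemerédi. A Dirac-type theorem for 3-uniform hypergraphs. *Combinatorics, Probability and Computing*, 15:229–251, 2006.

N. Ruozzi and S. Tatikonda. Message-passing algorithms: reparameterizations and splittings. *IEEE Trans. Info. Theory*, 59, 2013. arXiv:1002.3239.

S. Sanghavi, D. Shah, and A. S. Willsky. Message passing for maximum weight independent set. *IEEE Trans. Info. Theory*, 55, 2009. arXiv:0807.5091.

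M. J. Wainwright, T. S. Jaakkola, and A. S. Willsky. Tree consistency and bounds on the performance of the max-product algorithm and its generalizations. MIT LIDS report P-2554, 2002. Published in *Statistics and Computing*, 14:143–166, 2004.

Y. Weiss and W. T. Freeman. On the optimality of solutions of the max-product belief-propagation algorithm in arbitrary graphs. *IEEE Trans. Info. Theory*, 47:736–744, 2001.

Y. Weiss, C. Yanover, and T. Meltzer. MAP estimation, linear programming and belief propagation with convex free energies. In *UAI*, 2007. arXiv:1206.5286.

M. Welling, T. P. Minka, and Y. W. Teh. Structured region graphs: morphing EP into GBP. In *UAI*, 2005.

J. S. Yedidia, W. T. Freeman, and Y. Weiss. Constructing free-energy approximations and generalized belief propagation algorithms. *IEEE Trans. Info. Theory*, 51:2282–2312, 2005.
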